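\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\cA{\mathcal{A}}\def\cN{\mathcal{N}}\def\cC{\mathcal{C}}
\def\a{\mathbf{a}}\def\b{\mathbf{b}}\def\e{\mathbf{e}}\def\g{\mathbf{g}}
\def\p{\mathbf{p}}\def\q{\mathbf{q}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}
\def\u{\mathbf{u}}\def\v{\mathbf{v}}\def\w{\mathbf{w}}\def\X{\mathbf{X}}

\begin{document}

\title{Measure for measure: Optimal localization via paired comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
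Suppose that a vector $\x\in\R^n$ of norm at most $R$ must be located to within $\epsilon$ by asking, for a fixed list of pairs of items, which item of each pair is nearer to $\x$. Massimino and Davenport showed that independent Gaussian pairs do this for all $\x$ at once with a number of comparisons that exceeds the lower bound $\Omega(nR/\epsilon)$ by a logarithmic factor. We remove this factor. A stratified sample, in which each pair has the same Gaussian law as before, needs only $O(nR/\epsilon)$ comparisons. A second construction attains the same bound with $O(n+\sqrt{nR/\epsilon})$ distinct items, which is also optimal. Both give stable embeddings. We then prove that dependence between the pairs is unavoidable: independent samples from \emph{any} distribution require $\Omega((nR/\epsilon)\log(R/\epsilon))$ comparisons. This follows from a bound, sharp up to constants, on what every design must pay when its questions are skipped at random.
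\end{abstract}

\section{Introduction}

This paper concerns the number of yes-or-no questions about distance that are needed to locate a point. An unknown $\x$ lies in the Euclidean ball $\B^n_R\subset\R^n$ of radius $R$. We choose pairs of items $(\p_1,\q_1),\dots,(\p_m,\q_m)$ in $\R^n$ and learn, for each $i$, which of $\p_i$ and $\q_i$ is nearer to $\x$. We call such a list, fixed before any answer is seen, a \emph{design}. A design is \emph{$\epsilon$-localizing} if any two points of $\B^n_R$ that give the same answers are at most $\epsilon$ apart.

The standard example is the ideal point model of preference~\cite{coombs}, in which $\x$ describes a user who prefers nearer items. An $\epsilon$-localizing design is then a single questionnaire that works for every user. Geometrically, each question is a hyperplane, and the hyperplanes must cut the ball into cells of diameter at most $\epsilon$.

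\subsection{Main results}

Massimino and Davenport~\cite[Theorem 1]{MD} proved that independent items drawn from $\cN(0,(2R^2/n)\mathbf I)$ give an $\epsilon$-localizing design with probability at least $1-\eta$ once
\begin{equation}\label{eq:MD}
m\ge C\frac{R}{\epsilon}\Bigl(n\log\frac{R\sqrt n}{\epsilon}+\log\frac1\eta\Bigr).
\end{equation}
They also proved~\cite[Theorem 2]{MD} that every $\epsilon$-localizing design with $\epsilon\le R$ satisfies
\begin{equation}\label{eq:count}
m\ge \frac{2}{e}\,\frac{nR}{\epsilon}.
\end{equation}
We close the gap between these bounds. Theorem~\ref{thm:main} replaces~\eqref{eq:MD} by $C(R/\epsilon)(n+\log(1/\eta))$. It keeps the distribution of each pair and changes only the way the pairs are coupled. Theorem~\ref{thm:items} shows that the number of comparisons and the number of distinct items can be made optimal simultaneously.

One may ask whether a better analysis, or a better item distribution, would give the same improvement for independent pairs. Theorem~\ref{thm:iid} shows that it would not. This is the most difficult part of the paper, and it rests on Theorem~\ref{thm:skip}, which determines the cost of randomly skipped questions. Table~\ref{tbl} summarizes these results. We also give a stable embedding and a linear program for recovery from adversarial errors.

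\begin{table}[h]\centering
\caption{Optimal orders for $\epsilon$-localization with probability $1/2$, for all $n\ge1$ and $\epsilon\le R/2$. Upper and lower bounds agree up to absolute constants.}\label{tbl}
\medskip
\begin{tabular}{@{}lll@{}}\toprule
Quantity & Optimal order & Theorem\\\midrule
Comparisons & $nR/\epsilon$ & \ref{thm:main}\\
Distinct items & $n+\sqrt{nR/\epsilon}$ & \ref{thm:items}\\
Comparisons, each skipped with probability $\rho\le\frac12$ &
$\frac{nR}{\epsilon}\bigl(1+\frac{\log(R/\epsilon)}{\log(1/\rho)}\bigr)$ & \ref{thm:skip}\\
Comparisons, i.i.d.\ from the best distribution & $\frac{nR}{\epsilon}\log\frac R\epsilon$ & \ref{thm:iid}\\\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

Paired comparisons are one-bit measurements with thresholds. Uniform recovery from one-bit measurements has been studied in~\cite{JLBB,OR,DM}, and efficient algorithms with nearly optimal error appear in~\cite{MM,CY}. For the full ball, the best upper bound we know of is of order $(nR/\epsilon)\log(R/\epsilon)$. It is contained in the work of Dirksen and Mendelson~\cite{DM}, and it also follows from the classical $\epsilon$-net theorem~\cite{HW,BEHW}. Thus the factor $\sqrt n$ in~\eqref{eq:MD} can be removed by known methods, and the issue is the remaining $\log(R/\epsilon)$. The counting lower bounds of~\cite{JLBB,ABK,MD} do not contain this factor. The recent lower bounds of Chen, Mazumdar and Yuan~\cite{CMY} concern approximately sparse signals and are sharp up to logarithms.

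The requirement that one design work for all $\x$ matters here. For a single fixed target, halfspaces can be learned from uniformly distributed examples with no logarithmic loss~\cite{Long}. A logarithm is known to be necessary for $\epsilon$-nets in specially constructed set systems~\cite{KPW}, but our lower bound must hold for the most favorable choice of hyperplanes. Adaptive questioning, which allows much faster rates, is studied in~\cite{JN,MD,Canal}. Consistency of localization from rankings is studied in~\cite{ABKa}.

Our proofs use several existing ideas. A block of parallel comparisons acts as a saturating scalar quantizer. That a random frame tolerates the loss of its saturated coefficients is the ``democracy'' principle of Laska et al.~\cite{LBDB}, and Lemma~\ref{lem:frame} is a standard estimate in the spirit of Kashin~\cite{Kashin}. Theorem~\ref{thm:items} uses the principle of a vernier scale. The lower bound uses a Brownian motion confined to a changing subspace, as in the discrepancy method of Lovett and Meka~\cite{LM}. It also uses concentration to strengthen a weak second moment estimate, a device due to Frieze~\cite{Frieze}.

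\section{A stratified observation model}\label{sec:model}

With the convention $\sign(0)=+1$, the answer to question $i$ is
\[
\cA_i(\x)=\sign\bigl(\norm{\x-\q_i}^2-\norm{\x-\p_i}^2\bigr)=\sign(\a_i^T\x-\tau_i),
\]
where $\a_i=(\p_i-\q_i)/\norm{\p_i-\q_i}$ and $\tau_i=\a_i^T(\p_i+\q_i)/2$. We assume $\p_i\ne\q_i$, and we allow a question to be repeated. We write $\cA(\x)$ for the vector of answers, and $\Phi$ and $\phi$ for the standard normal distribution function and density. The symbols $c,C$ denote positive absolute constants that may change between occurrences. By scaling, \emph{we take $R=1$ in all proofs}.

The \emph{stratified Gaussian design} with $N$ blocks of size $K$ is generated as follows. First draw $N$ pairs $(\p_j,\q_j)$ with all items independent and distributed as $\cN(0,(2R^2/n)\mathbf I)$. Then slide each pair along its own axis to $K$ positions. Precisely, for $k\in[K]$ set
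\[
\tau_{jk}=\frac{R}{\sqrt n}\,\Phi^{-1}\Bigl(\Bigl(\Phi\bigl(\tfrac{\sqrt n}{R}\tau_j\bigr)+\frac kK\Bigr)\bmod 1\Bigr),
\qquad
(\p_{jk},\q_{jk})=(\p_j,\q_j)+(\tau_{jk}-\tau_j)(\a_j,\a_j).
\]
This gives $m=NK$ comparisons, and comparison $(j,k)$ has normal $\a_j$ and threshold $\tau_{jk}$.

As observed in~\cite{MD}, the difference and the midpoint of a Gaussian pair are independent. Hence $\tau_j\sim\cN(0,R^2/n)$ is independent of the difference and of the component of the midpoint orthogonal to $\a_j$, taken together. The map $\tau_j\mapsto\tau_{jk}$ preserves $\cN(0,R^2/n)$. Each pair $(\p_{jk},\q_{jk})$ therefore has exactly the law used in~\eqref{eq:MD}.

\section{Optimal guarantees without noise}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le R$ and $0<\eta\le1/2$, and suppose that
\[
N\ge C_0\bigl(n+\log(1/\eta)\bigr)\qquad\text{and}\qquad K\ge C_0R/\epsilon .
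\]
With probability at least $1-\eta$, any $\x,\y\in\B^n_R$ with $\norm{\x-\y}>\epsilon$ give different answers to at least $N/12$ comparisons of the stratified Gaussian design. In particular, $\epsilon$-localization is achieved with
\[
m=O\Bigl(\frac R\epsilon\Bigl(n+\log\frac1\eta\Bigr)\Bigr).
\]
\end{theorem}

By~\eqref{eq:count}, the dependence on $n$, $R$ and $\epsilon$ is optimal. The logarithm in~\eqref{eq:MD} pays for a union bound over a fine net of the ball. In the stratified design the thresholds are evenly spread, so randomness is needed only for the directions. The property required of them does not involve $\epsilon$.

\begin{lemma}\label{lem:frame}
Let $\g_1,\dots,\g_N$ be independent, and either all uniform on the sphere of radius $\sqrt n$ or all uniform on $\{-1,1\}^n$. If $N\ge C(n+\log(1/\eta))$, then with probability at least $1-\eta$, for all $\v\in\R^n$,
\begin{equation}\label{eq:frame}
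\bigl|\{j:|\g_j^T\v|\ge\tfrac12\norm{\v}\}\bigr|\ge\frac N6
\qquad\text{and}\qquad
\sum_{j=1}^N(\g_j^T\v)^2\le4N\norm{\v}^2 .
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $\v$, both distributions satisfy $\E(\g_j^T\v)^2=1$ and $\E(\g_j^T\v)^4\le3$. The Paley--Zygmund inequality gives $\pr[|\g_j^T\v|\ge1/2]\ge3/16$. These events are unions of two halfspaces, so they form a class of VC dimension $O(n)$. By Fact~\ref{fact:vc}(a) in the appendix, with probability $1-\eta/2$ all their empirical frequencies are at least $3/16-1/48=1/6$. Both distributions are centered, isotropic and subgaussian with an absolute constant, so the second claim follows from Fact~\ref{fact:op}.
\end{proof}

Given $\x,\y\in\B^n_1$, call an index $j$ \emph{useful} if
\[
|\g_j^T\x|\le10,\qquad|\g_j^T\y|\le10,\qquad|\g_j^T(\x-\y)|\ge\tfrac12\norm{\x-\y}.
\]
Under~\eqref{eq:frame}, each of the first two conditions fails for at most $N/25$ indices. Hence at least $N/6-2N/25\ge N/12$ indices are useful.

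\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\g_j=\sqrt n\,\a_j$ and assume~\eqref{eq:frame}. Almost surely, the values $\Phi(\sqrt n\,\tau_{jk})$ in block $j$ are the numbers $(l-w_j)/K$, $l\in[K]$, for some $w_j\in(0,1)$. The number of answers $+1$ that $\x$ gives in this block is therefore
\begin{equation}\label{eq:Sj}
S_j(\x)=\lfloor K\Phi(\g_j^T\x)+w_j\rfloor .
\end{equation}
The hyperplanes of a block are parallel, so exactly $D_j=|S_j(\x)-S_j(\y)|$ of its comparisons separate $\x$ from $\y$. It follows that
\begin{equation}\label{eq:D1}
D_j\ge\tfrac12\phi(10)K\norm{\x-\y}-1\ \text{ for useful }j,
\qquad
D_j\le K|\g_j^T(\x-\y)|+1\ \text{ for all }j.
\end{equation}
If $K\ge2/(\phi(10)\epsilon)$ and $\norm{\x-\y}>\epsilon$, then $D_j>0$ for every useful $j$.
\end{proof}

This design spends two new items on each comparison. When items are expensive to produce, we would like to reuse them as much as possible.

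\begin{theorem}\label{thm:items}
For $0<\epsilon\le R$ there is an $\epsilon$-localizing design with at most $CnR/\epsilon$ comparisons among at most $C(n+\sqrt{nR/\epsilon})$ distinct items, all lying in $\B^n_{80R}$. Every $\epsilon$-localizing design uses at least $c(n+\sqrt{nR/\epsilon})$ distinct items.
\end{theorem}

\begin{proof}
With at most $n$ items, all the normals are orthogonal to some diameter of the ball, whose endpoints then give the same answers. By~\eqref{eq:count}, the square of the number of items is also at least $2n/(e\epsilon)$. This proves the lower bound.

The construction gives each direction its own coarse scale and lets all directions share one fine scale. By Lemma~\ref{lem:frame}, fix $\g_1,\dots,\g_N\in\{-1,1\}^n$ satisfying~\eqref{eq:frame} with $N\le Cn$. After changing signs, we may assume that each has first coordinate $+1$. Let $K_1\ge4$ and $K_2\ge1$ be integers and put $K=K_1K_2$. For $j\in[N]$ and integers $|i|\le10K_1$ and $0\le k\le K_2$, define
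\[
s_i=\frac i{K_1},\qquad t_k=\frac{4k}{nK},\qquad
\p_{ji}=-20\e_1+\frac{2(20+s_i)}{n}\g_j,\qquad
\q_k=-(20+t_k)\e_1 .
\]
Note that $nt_k\le1$ and that all items have norm at most $80$. We compare every $\p_{ji}$ with every $\q_k$. Expanding the squares gives
\[
\norm{\x-\q_k}^2-\norm{\x-\p_{ji}}^2=\frac{4(20+s_i)}{n}(\g_j^T\x-s_i)+t_k(40+t_k+2x_1).
\]
The answer is thus $\sign(\g_j^T\x-\vartheta_{ik}(\x))$, where
\[
\vartheta_{ik}(\x)=s_i-\frac{nt_k(40+t_k+2x_1)}{4(20+s_i)} .
\]
For $\x,\y\in\B^n_1$ we have $|\vartheta_{ik}(\x)-\vartheta_{ik}(\y)|\le\norm{\x-\y}/20$, and
\[
\vartheta_{ik}(\x)-\vartheta_{i,k+1}(\x)=\frac{40+t_k+t_{k+1}+2x_1}{K(20+s_i)}\in\Bigl(\frac1K,\frac5K\Bigr).
\]
So for fixed $\x$ and $i$, the sequence $(\vartheta_{ik}(\x))_k$ starts at $s_i$ and descends a total distance between $1/K_1$ and $5/K_1$. The ranges of these sequences cover $[-10,10]$. Hence an open subinterval of $[-10,10]$ of length $\lambda$ contains at least $K\lambda/5-1$ of the values $\vartheta_{ik}(\x)$. When $i$ is restricted to one residue class modulo $6$, the values are at least $1/K$ apart. Hence any interval of length $\lambda$ contains at most $6(K\lambda+1)$ values, counted with multiplicity.

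Consider the interval with endpoints $\g_j^T\x$ and $\g_j^T\y$. Comparison $(j,i,k)$ separates $\x$ from $\y$ if $\vartheta_{ik}(\x)$ lies in this interval at distance more than $\norm{\x-\y}/20$ from both ends. It can separate them only if $\vartheta_{ik}(\x)$ is within $\norm{\x-\y}/20$ of the interval. The number $D_j$ of separating pairs $(i,k)$ therefore satisfies
\begin{equation}\label{eq:D2}
\begin{aligned}
D_j&\ge\tfrac2{25}K\norm{\x-\y}-1&&\text{for useful }j,\\
D_j&\le6K\bigl(|\g_j^T(\x-\y)|+\tfrac1{10}\norm{\x-\y}\bigr)+6&&\text{for all }j.
\end{aligned}
\end{equation}
The design is thus $\epsilon$-localizing when $K\ge K_0:=13/\epsilon$.

Take $K_1=\max\{4,\lceil\sqrt{K_0/N}\,\rceil\}$ and $K_2=\lceil K_0/K_1\rceil$, so that $K_0\le K\le2K_0$. The number of comparisons is $N(20K_1+1)(K_2+1)$, which lies between $20NK$ and $42NK$. The number of items is at most $N(20K_1+1)+K_2+1\le C(N+\sqrt{NK_0})$.
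\end{proof}

\section{Stability under wrong and missing answers}

We next consider imperfect responses. We first show that both designs represent distances faithfully, which protects against arbitrary errors. We then study questions that are skipped at random, and use the result to settle the case of independent pairs.

\subsection{Stable embedding}

Let $d_H$ denote the fraction of positions in which two vectors of answers differ.

\begin{theorem}\label{thm:embed}
Let $N\ge C_0(n+\log(1/\eta))$ and $K\ge1$. With probability at least $1-\eta$, the stratified Gaussian design satisfies
\[
c\,\frac{\norm{\x-\y}}R-\frac CK\le d_H(\cA(\x),\cA(\y))\le C\,\frac{\norm{\x-\y}}R+\frac CK
\qquad\text{for all }\x,\y\in\B^n_R.
\]
The design of Theorem~\ref{thm:items} satisfies the same inequalities with $\epsilon/R$ in place of $1/K$.
\end{theorem}

An additive error $\zeta$ therefore costs $O(n/\zeta)$ comparisons, against $O(n\zeta^{-2}\log(\sqrt n/\zeta))$ in~\cite[Theorem 3]{MD}. For small $\zeta$ this is optimal by~\eqref{eq:count}, since the lower inequality implies $O(R\zeta)$-localization.

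\begin{proof}
In both designs $m$ is within a constant factor of $NK$, and $d_H=m^{-1}\sum_jD_j$. For the lower bound, sum~\eqref{eq:D1} or~\eqref{eq:D2} over the useful indices, of which there are at least $N/12$. For the upper bound, sum over all indices and use $\sum_j|\g_j^T\v|\le2N\norm{\v}$, which follows from~\eqref{eq:frame} and Cauchy--Schwarz.
\end{proof}

\subsection{Skipped comparisons}

Suppose that each comparison is skipped independently with probability $\rho$, and call the remaining comparisons \emph{answered}.

\begin{theorem}\label{thm:skip}
There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for all $n\ge1$ and $0<\rho\le1/2$.
\begin{enumerate}
\item[(a)] If $0<\epsilon\le\epsilon_0R$, then for every design with
\[
m\le c\,\frac{nR}\epsilon\cdot\frac{\log(R/\epsilon)}{\log(1/\rho)},
\]
the answered comparisons are $\epsilon$-localizing with probability at most $(\epsilon/R)^{1/20}$.
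\item[(b)] If $0<\epsilon\le R/2$, then there is a design with
\[
m\le C\,\frac{nR}\epsilon\Bigl(1+\frac{\log(R/\epsilon)}{\log(1/\rho)}\Bigr)
\]
whose answered comparisons are $\epsilon$-localizing with probability at least $9/10$.
\end{enumerate}
\end{theorem}

Together with~\eqref{eq:count}, this gives the third row of Table~\ref{tbl}.

To see why (a) should hold, suppose that $m$ is about $tnR/\epsilon$. A typical segment of length $\epsilon$ meets $O(tn)$ hyperplanes, and all of them are skipped with probability $\rho^{O(tn)}$. There are about $(R/\epsilon)^n$ places to try. The difficulty is that in an arbitrary arrangement these trials can be strongly dependent, because many normals may lie near a common subspace. We therefore choose the direction of the segment at each location so that the hyperplanes it meets split into $O(t)$ well-conditioned families. We find a location at which almost all of them are skipped, and then adjust the direction to avoid the few that remain.

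For the rest of this subsection $\theta>0$ is smaller than a suitable absolute constant, and
\begin{equation}\label{eq:params}
L=\log(1/\theta),\qquad1\le t\le L,\qquad k=\lceil128t\rceil,\qquad m\le tn/\theta^4 .
\end{equation}
Call $H\subseteq[m]$ \emph{thin} if it can be partitioned into $k$ ordered lists, possibly empty, such that in each list every normal $\a_i$ is at distance at least $\theta$ from the span of the preceding normals. Each list has at most $n$ entries, so $|H|\le kn$. For $d\ge0$ put
\[
\psi(d)=\min\{1,\theta^2/d^2\}+d^{-2}\,\mathbf 1\{d>1/\theta\},\qquad\psi(0)=1 .
\]
In the next lemma, $d_i$ plays the role of the rescaled distance from a given point to hyperplane~$i$.

\begin{lemma}\label{lem:local}
Assume~\eqref{eq:params}. Let $\a_1,\dots,\a_m$ be unit vectors and let $d_1,\dots,d_m\ge0$ satisfy
\begin{equation}\label{eq:good}
\sum_i\min\{1,d_i^{-2}\}\le16tn,\qquad\sum_i\psi(d_i)\le24\theta tn .
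\end{equation}
Then there is a thin set $H\subseteq\{i:d_i\le1/\theta\}$ with the following property. For every $J\subseteq H$ with $|J|\le\theta^{1/5}n$, there is $\v\in\R^n$ such that
\[
\norm{\v}=\sqrt n/4\qquad\text{and}\qquad|\a_i^T\v|\le4d_i\quad\text{for all }i\notin H\setminus J .
\]
\end{lemma}

\begin{proof}
We maintain $k$ lists, initially empty. The span of a list means the span of its normals. To \emph{offer} an index $i$ is to append it to the first list whose span is at distance at least $\theta$ from $\a_i$. If there is no such list, $i$ is \emph{rejected}. Lists only grow, so a rejected normal stays within $\theta$ of the span of every list from then on. All ties below are broken in a fixed order, and $P_V$ denotes orthogonal projection onto a subspace $V$.

\medskip\noindent\emph{Step 1: nearby hyperplanes.}
Set aside $Z=\{i:d_i<\theta\}$, and offer every $i$ with $\theta\le d_i\le1$. At most $16tn$ indices are offered, so the shortest list has at most $n/8$ entries. Let $V_0$ be the orthogonal complement of its span. Let $I_0$ consist of the indices that are neither in $Z$ nor in a list at this stage. Each $i\in I_0$ either has $d_i>1$, or was rejected and has $\norm{P_{V_0}\a_i}\le\theta\le d_i\le 1$. In both cases $\norm{P_{V_0}\a_i}/d_i\le\min\{1,1/d_i\}$.

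The quadratic form $\w\mapsto\sum_{i\in I_0}(\a_i^T\w/d_i)^2$ on $V_0$ therefore has trace at most $16tn$, and at most $n/8$ of its eigenvalues exceed $128t$. Let $V\subseteq V_0$ be spanned by the other eigenvectors, and put $\b_i=P_V\a_i/d_i$ for $i\in I_0$. Then
\begin{equation}\label{eq:b}
\dim V\ge\frac{3n}4,\qquad\norm{\b_i}\le\min\{1,1/d_i\},\qquad
\sum_{i\in I_0}(\b_i^T\w)^2\le128t\norm{\w}^2\quad(\w\in\R^n).
\end{equation}

\medskip\noindent\emph{Step 2: a random direction.}
Let $\mathbf B_s$ be standard Brownian motion in $\R^n$. Starting from $\u_0=0$, run
\[
\mathrm d\u_s=\Pi_s\,\mathrm d\mathbf B_s,\qquad0\le s\le1,
\]
where $\Pi_s$ is the orthogonal projection onto the vectors of $V$ that are orthogonal to the span of the currently shortest list. An index $i$ with $1<d_i\le1/\theta$ is offered at the first time that $|\b_i^T\u_s|=1$. The projection changes only at these finitely many stopping times, so the process is well defined. Let $\u=\u_1$, and let $H$ be the union of the final lists. By construction $H$ is thin and is contained in $\{i:d_i\le1/\theta\}$. Let
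\[
Y=\{i\in I_0\setminus H:|\b_i^T\u|>2\}.
\]
For $F\subseteq[m]$, let $Q_F$ be the orthogonal projection onto the span of $\{P_V\a_i:i\in F\}$, and put $\mu(F)=|F|+\theta n$ and $\Lambda=28L$. We claim that with positive probability
\begin{equation}\label{eq:three}
\norm{\u}\ge\frac{\sqrt n}2,\qquad|Y\cup Z|\le\theta^{1/5}n,\qquad
\norm{Q_F\u}^2\le\Lambda\mu(F)\quad\text{for all }F\subseteq[m].
\end{equation}

For the first condition, Doob's maximal inequality shows that an index with $d_i>1$ is offered with probability at most $\E(\b_i^T\u)^2\le d_i^{-2}$. Hence $\E|H|\le16tn$ by~\eqref{eq:good}. The shortest list never has more than $|H|/k$ entries, so
\[
\E\norm{\u}^2=\int_0^1\E\operatorname{rank}\Pi_s\,\mathrm ds\ge\frac{3n}4-\frac n8\ge\frac n2 .
\]
It\^o's formula gives $\E\norm{\u}^4\le(2n+4)\int_0^1\E\norm{\u_s}^2\,\mathrm ds\le n^2+2n\le3n^2$. By Paley--Zygmund, $\norm{\u}^2\ge n/4$ with probability at least $1/48$.

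For the second condition, fix $i\in I_0$. If $d_i>1/\theta$, then $\pr[i\in Y]\le d_i^{-2}$ by Chebyshev's inequality. If $d_i\le1/\theta$, then $i$ can belong to $Y$ only if it was rejected, either in Step~1 or during the walk. At the time of rejection $|\b_i^T\u_s|\le1$. Afterwards $\norm{\Pi_s\b_i}=\norm{\Pi_s\a_i}/d_i\le\theta/d_i$, whichever list is shortest. By the It\^o isometry and Chebyshev's inequality, the later increment of $\b_i^T\u_s$ exceeds $1$ in absolute value with probability at most $\theta^2/d_i^2$. Thus $\E|Y\cup Z|\le\sum_i\psi(d_i)\le24\theta tn$, and the second condition fails with probability at most $24L\theta^{4/5}$.

For the third condition, note that the projections $Q_F$ are not random. The exponential martingale gives $\E\exp(\w^T\u)\le\exp(\norm{\w}^2/2)$ for each fixed $\w$. Averaging over $\w\sim\cN(0,Q_F/2)$ yields $\E\exp(\norm{Q_F\u}^2/4)\le2^{|F|/2}$. Since $e^{-\Lambda/4}=\theta^7$, Markov's inequality and a union bound over nonempty $F$ bound the failure probability by
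\[
\theta^{7\theta n}\bigl((1+\sqrt2\,\theta^7)^m-1\bigr)
\le e^{-7L\theta n}\bigl(e^{\theta^2n}-1\bigr)\le\theta^2n\,e^{-\theta n}\le\theta .
\]
Here we used $\sqrt2\,\theta^7m\le\sqrt2L\theta^3n\le\theta^2n$. For small $\theta$ we have $24L\theta^{4/5}+\theta<1/48$, which proves the claim. Fix an outcome satisfying~\eqref{eq:three}.

\medskip\noindent\emph{Step 3: avoiding the exceptional hyperplanes.}
Let $J$ be as in the statement, and put $I=[m]\setminus(H\cup Y\cup Z)$. For $i\in I$ we have $\norm{\b_i}\le1$ and $|\b_i^T\u|\le2$. We need to make $\u$ orthogonal to the normals indexed by $J\cup Y\cup Z$. A single projection could create large inner products with the vectors $\b_i$, $i\in I$, so we average several nested projections.

Let $r=\lceil\sqrt{2\Lambda}\,\rceil$. Call $F\subseteq[m]$ \emph{closed} if $|\b_i^T(\u-Q_F\u)|\le r$ for all $i\in I$. If $F$ is not closed, adding a violating index $i$ increases $\norm{Q_F\u}^2$ by
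\[
\frac{(\b_i^T(\u-Q_F\u))^2}{\norm{\b_i-Q_F\b_i}^2}>2\Lambda .
\]
After $l$ successive additions,~\eqref{eq:three} gives $2\Lambda l\le\Lambda(\mu(F)+l)$, that is, $l\le\mu(F)$. Every $F$ therefore has a closed superset $\overline F$ with $\mu(\overline F)\le2\mu(F)$. Define
\[
F_1=\overline{J\cup Y\cup Z},\qquad
F_{l+1}=\overline{F_l\cup\{i\in I:|\b_i^TQ_{F_l}\u|>1\}} .
\]
Then $\mu(F_1)\le6\theta^{1/5}n$. By~\eqref{eq:b} and~\eqref{eq:three}, the set in braces has at most $128t\Lambda\mu(F_l)$ elements, so
\[
\mu(F_{l+1})\le2(1+128t\Lambda)\mu(F_l)\le(100L)^2\mu(F_l).
\]
For $l\le r$ it follows that
\[
\norm{Q_{F_l}\u}^2\le6\Lambda(100L)^{2r}e^{-L/5}\,n\le n/16 .
\]
The last inequality holds for small $\theta$ because $r=O(\sqrt L)$. Now set
\[
\v=\frac1r\sum_{l=1}^r(\u-Q_{F_l}\u)\in V .
\]
Then $\norm{\v}\ge\sqrt n/2-\sqrt n/4$, and $\a_i^T\v=(P_V\a_i)^T\v=0$ for $i\in J\cup Y\cup Z$.

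Finally, let $i\in I$ and consider the terms $|\b_i^T(\u-Q_{F_l}\u)|$. They are at most $3$ before the first $l$, if any, for which $|\b_i^TQ_{F_l}\u|>1$. That term is at most $r$ because $F_l$ is closed. All later terms vanish because $i\in F_{l+1}$. Hence $|\a_i^T\v|=d_i|\b_i^T\v|\le4d_i$. Shortening $\v$ to length $\sqrt n/4$ completes the proof.
\end{proof}

The next lemma shows that a random point is rarely close to many hyperplanes of a thin set. Let $\X\sim\cN(0,\mathbf I/(32n))$, and define
\[
h=\frac{\theta^4}{\sqrt{32n}},\qquad d_i(\x)=\frac{|\a_i^T\x-\tau_i|}h,\qquad\cC(\x)=\{i:d_i(\x)\le1/\theta\}.
\]

\begin{lemma}\label{lem:spread}
If $H$ is a fixed thin set and $\rho^{-k}\le1/\theta$, then $\E\,\rho^{-|H\cap\cC(\X)|}\le e^{\theta n}$.
\end{lemma}

\begin{proof}
Let $H_1,\dots,H_k$ be the lists. Reveal the values $\a_i^T\X$ in order along one list. Given the earlier values, $\a_i^T\X/h$ is Gaussian with standard deviation at least $\theta\cdot\theta^{-4}$. The conditional probability that $i\in\cC(\X)$ is thus at most $(2/\theta)\theta^3/\sqrt{2\pi}\le\theta^2$. A list has at most $n$ entries, so
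\[
\E\,\rho^{-k|H_l\cap\cC(\X)|}\le(1+\theta^2\rho^{-k})^n\le e^{\theta n}.
\]
H\"older's inequality, applied to the $k$ lists, gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skip}]
(a) Define $\theta$ by $\theta^4=120\epsilon$, and let $L=\log(1/\theta)$ and $t=L/(129\log(1/\rho))$. Then $t\le L$. For small $\epsilon_0$ we have $L\ge\frac18\log(1/\epsilon)$, so the hypothesis with a small enough $c$ gives $m\le tn/\theta^4$. If $t<1$, then by~\eqref{eq:count} even the full design is not $\epsilon$-localizing. We may therefore assume~\eqref{eq:params}. Since $k\le129t$, we also have $\rho^{-k}\le1/\theta$.

Let $G$ be the set of $\x$ with $\norm{\x}\le1/2$ for which the numbers $d_i(\x)$ satisfy~\eqref{eq:good}. The density of $(\a_i^T\X-\tau_i)/h$ is at most $\theta^4/2$. The functions $\min\{1,z^{-2}\}$ and $\psi(|z|)$ have integrals $4$ and $6\theta$ over $\R$. The two sums in~\eqref{eq:good} thus have expectations at most $2tn$ and $3\theta tn$. Also $\E\norm{\X}^2=1/32$. Three applications of Markov's inequality give $\pr[\X\in G]\ge5/8$.

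Call a thin set $H$ \emph{critical} if, for every $J\subseteq H$ with $|J|\le\theta^{1/5}n$, the comparisons outside $H\setminus J$ fail to be $\epsilon$-localizing. For $\x\in G$, the set $H\subseteq\cC(\x)$ supplied by Lemma~\ref{lem:local} is critical. To see this, take the vector $\v$ corresponding to $J$ and put $\y=\x+h\v/5$. For $i\notin H\setminus J$ we have $|\a_i^T(\y-\x)|\le\frac45|\a_i^T\x-\tau_i|$, so $\cA_i(\x)=\cA_i(\y)$. Moreover,
\[
\norm{\x-\y}=\frac{120\epsilon}{20\sqrt{32}}\in\bigl(\epsilon,\tfrac12\bigr),
\]
so in particular $\y\in\B^n_1$. For $\x\in G$, let $H(\x)$ be the first critical subset of $\cC(\x)$ in a fixed ordering of the subsets of $[m]$. This choice is measurable, since it depends only on $\cC(\x)$.

Let $\Omega\subseteq[m]$ be the random set of answered comparisons, and define
\[
f(\Omega)=\min_{\x\in G}|H(\x)\cap\Omega|,\qquad\mathcal E=\{f>\theta^{1/5}n\}.
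\]
If $\mathcal E$ fails, we may take $J=H(\x)\cap\Omega$ for a minimizing $\x$, and conclude that $\Omega$ is not $\epsilon$-localizing. It remains to bound $\pr[\mathcal E]$.

Consider the following function of $\Omega$:
\[
W=\E_{\X}\bigl[\rho^{-|H(\X)|}\,\mathbf 1\{H(\X)\cap\Omega=\emptyset\}\bigm|\X\in G\bigr].
\]
Its mean is $1$. With $\X'$ an independent copy of $\X$,
\[
\E W^2=\E\bigl[\rho^{-|H(\X)\cap H(\X')|}\bigm|\X,\X'\in G\bigr]\le1+2(e^{\theta n}-1)\le e^{2\theta n}.
\]
For the first inequality, we fix $\X$ and use $H(\X')\subseteq\cC(\X')$. We then remove the conditioning on $\X'\in G$ from the nonnegative quantity $\rho^{-|H(\X)\cap\cC(\X')|}-1$ at the cost of a factor $2$, and apply Lemma~\ref{lem:spread}. By Cauchy--Schwarz,
\begin{equation}\label{eq:second}
\pr[f=0]\ge\pr[W>0]\ge e^{-2\theta n}.
\end{equation}
If $n\le\theta^{-3/4}$, this already gives $\pr[\mathcal E]\le2\theta n\le2\theta^{1/4}$.

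For larger $n$ we use Talagrand's inequality (Fact~\ref{fact:tal}). Suppose that $f(\Omega)=0$, and choose $\x\in G$ with $H(\x)\cap\Omega=\emptyset$. Every outcome in $\mathcal E$ differs from $\Omega$ in more than $\theta^{1/5}n$ coordinates of $H(\x)$. Since $|H(\x)|\le kn$, the convex distance from $\Omega$ to $\mathcal E$ is at least $\theta^{1/5}\sqrt{n/k}$. Combining Fact~\ref{fact:tal} with~\eqref{eq:second} and $k\le129L$, we obtain
\[
\pr[\mathcal E]\le\exp\Bigl(2\theta n-\frac{\theta^{2/5}n}{4k}\Bigr)\le\exp(-\theta^{1/2}n).
\]
This is at most $\theta^{1/4}$ when $n>\theta^{-3/4}$. In both cases $\pr[\mathcal E]\le2(120\epsilon)^{1/16}\le\epsilon^{1/20}$, provided $\epsilon_0$ is small.

\medskip
(b) Fix a design satisfying the conclusion of Theorem~\ref{thm:main} with $N\le Cn$ and $K\le C/\epsilon$. Repeat each comparison $\lceil\log(120K)/\log(1/\rho)\rceil$ times, which gives the stated size. The expected number of comparisons having all their copies skipped is at most $N/120$. With probability at least $9/10$ this number is less than $N/12$, and then any two points more than $\epsilon$ apart are still separated.
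\end{proof}

\subsection{Independent comparisons}

\begin{theorem}\label{thm:iid}
Let $0<\epsilon\le R/2$ and $0<\eta\le1/2$. Suppose that $m$ pairs are drawn independently from an arbitrary common distribution, which may depend on $n$, $R$, $\epsilon$ and $\eta$. If they are $\epsilon$-localizing with probability at least $1-\eta$, then
\[
m\ge c\,\frac R\epsilon\Bigl(n\log\frac R\epsilon+\log\frac1\eta\Bigr).
\]
Independent Gaussian pairs as in~\eqref{eq:MD} attain this bound up to an absolute constant.
\end{theorem}

\begin{proof}
We may assume that $\epsilon_0^{1/20}<1/4$. Draw $2m$ pairs and skip each with probability $1/2$. With probability at least $1/2$, at least $m$ pairs remain. Given the set of skipped indices, the remaining pairs are still independent with the original distribution. They are therefore $\epsilon$-localizing with probability at least $1/4$. If $\epsilon\le\epsilon_0$, then Theorem~\ref{thm:skip}(a), applied conditionally on the $2m$ pairs, forces $m\ge c(n/\epsilon)\log(1/\epsilon)$. If $\epsilon>\epsilon_0$, the same bound follows from~\eqref{eq:count}.

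Next, divide a diameter of the ball into $M=\lfloor1/\epsilon\rfloor\ge2$ equal segments, each longer than $\epsilon$. A comparison separates the endpoints of at most one segment. Some segment thus has its endpoints separated with probability at most $1/M$. Hence $\eta\ge(1-1/M)^m\ge e^{-2m/M}$, and $m\ge\log(1/\eta)/(4\epsilon)$. Averaging the two lower bounds proves the first claim.

The upper bound is a standard application of the $\epsilon$-net theorem. For fixed $\x,\y\in\B^n_1$, the direction $\sqrt n\,\a$ of a Gaussian pair is useful with probability at least $3/16-2/100\ge1/6$. The pair therefore separates $\x$ from $\y$ with probability at least $\phi(10)\norm{\x-\y}/12$. The sets of separating $(\a,\tau)$ are symmetric differences of two halfspaces of $\R^{n+1}$, so they form a class of VC dimension $O(n)$. Fact~\ref{fact:vc}(b) completes the proof.
\end{proof}

\section{Estimation by linear programming}

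Without noise, any point of $\B^n_R$ consistent with the answers is an estimate to which Theorems~\ref{thm:main} and~\ref{thm:items} apply. For the stratified Gaussian design, a linear program also handles adversarial errors, and it need not know how many there are.

Let $\bar\cA$ be the received answers, and let $\bar S_j$ be the number of answers $+1$ in block $j$. Let $z_j$ be the value $\Phi^{-1}(\bar S_j/K)$ truncated to $[-T,T]$, where $T=200$. We solve
\begin{equation}\label{eq:lp}
\widehat\x\in\argmin_{\w\in\R^n}\sum_{j=1}^N\Bigl|\frac{\sqrt n}R\a_j^T\w-z_j\Bigr| .
\end{equation}
The numbers of variables and constraints in this program do not depend on $K$. The analysis is the usual one for $\ell_1$ decoding with outliers~\cite{CT}.

\begin{proposition}
Let $N\ge C_0(n+\log(1/\eta))$. With probability at least $1-\eta$, for every $\x\in\B^n_R$ and every $\bar\cA\in\{-1,1\}^m$, each solution of~\eqref{eq:lp} satisfies
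\[
\frac{\norm{\widehat\x-\x}}R\le C\Bigl(d_H(\cA(\x),\bar\cA)+\frac Nm\Bigr).
\]
\end{proposition}

\begin{proof}
Assume~\eqref{eq:frame} for $\g_j=\sqrt n\,\a_j$. Put $\kappa=d_H(\cA(\x),\bar\cA)$, $\xi_j=z_j-\g_j^T\x$ and $\v=\widehat\x-\x$. The set $O=\{j:|\g_j^T\x|>T\}$ has at most $N/10^4$ elements. For $j\notin O$,~\eqref{eq:Sj} gives $|\xi_j|\le(|\bar S_j-S_j(\x)|+1)/(K\phi(T))$. Hence $\sum_{j\notin O}|\xi_j|\le N(\kappa+1/K)/\phi(T)$.

Optimality gives $\sum_j|\g_j^T\v-\xi_j|\le\sum_j|\xi_j|$. By the triangle inequality,
\[
\sum_{j=1}^N|\g_j^T\v|-2\sum_{j\in O}|\g_j^T\v|\le2\sum_{j\notin O}|\xi_j| .
\]
By~\eqref{eq:frame} and Cauchy--Schwarz, the left side is at least $(\frac1{12}-\frac1{25})N\norm{\v}$. The result follows because $1/K=N/m$.
\end{proof}

\section{Discussion}

Uniform non-adaptive localization takes $\Theta(nR/\epsilon)$ comparisons and $\Theta(n+\sqrt{nR/\epsilon})$ items. An additional factor $\log(R/\epsilon)$ in the number of comparisons is exactly what is needed if the pairs are sampled i.i.d., or if a constant fraction of the questions is skipped at random.

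Several questions remain. We have not optimized the constants, and those produced by our proofs are very large. The best leading constant for $nR/\epsilon$ is not determined here. The directions in Lemma~\ref{lem:frame} are random, and an explicit choice would give explicit designs. Finally, like~\cite{MD}, we assume that items can be placed freely. It would be useful to know which fixed catalogs of items contain a design of optimal size.

\appendix
\section{Supporting results}

We record the published results used above. Halfspaces of $\R^n$ have VC dimension $n+1$, and taking unions or symmetric differences of two sets increases the VC dimension of a class by at most a constant factor. Such classes satisfy the usual measurability conditions.

\begin{fact}\label{fact:vc}
Let $\mathcal F$ be a class of sets of VC dimension $d\ge1$, let $0<\eta\le1/2$, and draw $N$ independent samples from a distribution. Each of the following holds with probability at least $1-\eta$.
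\begin{enumerate}
\item[(a)] The empirical frequency of every set in $\mathcal F$ is within $C\sqrt{(d+\log(1/\eta))/N}$ of its probability. This is \cite[Theorem 8.3.23]{Ver} combined with the bounded differences inequality.
\item[(b)] If $0<\alpha\le1/2$ and $N\ge C\alpha^{-1}(d\log(1/\alpha)+\log(1/\eta))$, then every set in $\mathcal F$ of probability at least $\alpha$ contains a sample~\cite{BEHW}.
\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Theorem 4.6.1]{Ver}}]\label{fact:op}
If an $N\times n$ matrix has independent, centered, isotropic rows with subgaussian norm at most $\beta$, then for every $s\ge0$ its operator norm is at most $\sqrt N+C\beta^2(\sqrt n+s)$ with probability at least $1-2e^{-s^2}$.
\end{fact}

\begin{fact}[{\cite[Section 4.1]{Tal}}]\label{fact:tal}
For $\omega\in\{0,1\}^m$ and nonempty $\mathcal E\subseteq\{0,1\}^m$, define the convex distance
\[
d_T(\omega,\mathcal E)=\sup_{\boldsymbol\alpha\ge0,\ \norm{\boldsymbol\alpha}\le1}\ \min_{\omega'\in\mathcal E}\ \sum_{i:\,\omega_i\ne\omega_i'}\alpha_i .
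\]
Under any product probability measure, $\pr[\mathcal E]\cdot\pr[d_T(\omega,\mathcal E)\ge s]\le e^{-s^2/4}$ for all $s\ge0$.
\end{fact}

\end{document}
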